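\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{Time-optimal Tracking of Previewed Velocities by\\ Differential Drive Robots with Torque and Speed Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Poonawala and Spong derived a minimum-time feedback that brings a torque-limited differential drive robot to a constant speed and heading. Their model has no speed limits, and their feedback requires the final angular velocity to be zero. We remove these restrictions and allow the goal to move. The robot must remain in a velocity envelope, taken from a class that includes wheel speed limits combined with nonconvex lateral acceleration limits. The reference must lie in the envelope, be known ahead, and have accelerations that require at most a fixed fraction $\kappa<1$ of the available torque. We give an explicit time-optimal feedback with one switching function. If the envelope is bounded, so is the preview that the feedback needs. If the reference is itself a robot trajectory, the closed loop has exactly one Carath\'eodory solution. For a fixed goal state with nonzero angular velocity, uniqueness holds among solutions whose switching mode is right-continuous, and we show that without speed limits no state feedback makes all Carath\'eodory solutions optimal for such a goal.
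\end{abstract}

\section{Introduction}

Coordination algorithms and human operators often command a mobile robot by specifying a velocity in the plane. A differential drive robot has to turn before it can obey, and the same two motors must provide both the turn and the change of speed. It is natural to ask how soon the commanded velocity can be matched.

Poonawala and Spong \cite{PS15,PS17} studied this question for bounded wheel torques. The main result of \cite{PS17} is an optimal synthesis, with a feedback law, for reaching a constant speed and heading. The wheel speeds are unbounded there, the heading is a real number, and the goal has zero angular velocity. For a nonzero goal angular velocity they list nine candidate open-loop controls, and pose the construction of a feedback as future work. They treat speed limits and time-varying commands only in a separate model whose wheel speeds can jump, and their control for time-varying commands is heuristic. Fahham et al.\ \cite{Fahham} later combined bang-bang velocity tracking with consensus algorithms.

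Most other work on time-optimal differential drives concerns the position of the robot. Balkcom and Mason \cite{BM} bound the wheel speeds alone, while Reister and Pin \cite{RP} and recently Ruiz \cite{Ruiz} bound the wheel accelerations alone. Trajectory generators such as \cite{BK} handle both kinds of bound and arbitrary goal states, but for axes that are constrained independently. In our problem the torque bounds and the speed bounds each couple translation with rotation. For example, a robot at top speed must brake in order to turn.

This paper gives a time-optimal feedback for velocity tracking under both kinds of bound (Theorem~\ref{thm:main}). It extends the synthesis of \cite{PS17} in three directions at once:
\begin{enumerate}
\item The forward and angular velocities may be confined to any envelope in the sense of Definition~\ref{def:env}. The envelope need not be convex.
\item The goal may have any angular velocity allowed by the envelope. For fixed goal states this provides the feedback sought in \cite{PS17}, with a restriction on the notion of solution. Proposition~\ref{prop:sharp} shows that some such restriction is unavoidable.
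\item The goal may vary with time, provided that it is previewed and leaves a fixed positive fraction of the torque in reserve.
\end{enumerate}
For nonvanishing commands of this kind and envelopes symmetric in the forward speed, we also reduce the problem with heading modulo $2\pi$ and reverse driving to a comparison of four candidates (Corollary~\ref{cor:plane}).

We do not use the Maximum Principle. We show instead that, for given end velocities and duration, one trajectory has the largest angular velocity at every instant. The idea of a pointwise largest velocity profile is familiar from time-optimal motion along a fixed path \cite{Bobrow}, although here the path is not fixed. The use of reachable sets to meet a moving target is also classical \cite{HL}.

\section{Preliminaries}

\subsection{Differential Drive Robot}

Let $v$, $\theta$ and $\omega$ be the forward speed, heading and angular velocity. The planar velocity is $\mathbf v=v(\cos\theta,\sin\theta)$. The torque model of \cite{PS17} is
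\[
\dot v=\frac{\beta}{2u_m}(u_1+u_2),\qquad \dot\theta=\omega,\qquad \dot\omega=\frac{\alpha}{2u_m}(u_1-u_2),\qquad |u_1|,|u_2|\le u_m,
\]
where $\alpha,\beta>0$ are the largest angular and linear accelerations. We set
\[
x=v/\beta,\quad y=\omega/\alpha,\quad z=\theta/\alpha,\qquad u_1=u_m(w_1+w_2),\quad u_2=u_m(w_1-w_2),
\]
and write $p=(x,y)$ and $q=(p,z)$. Throughout, $\|\cdot\|$ is the $\ell^1$ norm on $\R^2$, and lengths and speeds of curves refer to this norm. The model becomes
\begin{equation}\label{eq:sys}
\dot p=w,\qquad \dot z=y,\qquad \|w\|\le1 .
\end{equation}
We call $y$ the \emph{level} of $p$.

\subsection{Velocity Envelopes}

A function $f$ on an interval is quasiconcave if $f(s)\ge\min\{f(s_1),f(s_2)\}$ whenever $s$ lies between $s_1$ and $s_2$. It is quasiconvex if $-f$ is quasiconcave.

\begin{defn}\label{def:env}
An \emph{envelope} is a set
\[
K=\{(x,y)\in\R^2: y\in J,\ l(y)\le x\le r(y)\},
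\]
where $J$ is a closed interval with nonempty interior, possibly unbounded, and $l\le r$. Each of $r$ and $-l$ is either identically $+\infty$, or is quasiconcave and locally Lipschitz on $J$ with one-sided derivatives everywhere. We write $K_y=\{x:(x,y)\in K\}$.
\end{defn}

The setting of \cite{PS17} is $K=\R^2$. If the wheels are a distance $2b$ apart, a limit on their rim speeds reads $|v|+b|\omega|\le v_{\max}$, and this defines an envelope. It remains an envelope if we add a turn rate limit $|\omega|\le\omega_{\max}$, a ban on reversing $v\ge0$, or the nonconvex limit $|v\omega|\le a_{\max}$ that guards against skidding and rollover, in any combination.

A trajectory is \emph{admissible} if it is absolutely continuous, satisfies \eqref{eq:sys} almost everywhere, and has $p(t)\in K$ at all times.

\section{Problem Statement}

\begin{defn}\label{def:ref}
A \emph{reference} is a continuous map $q_d=(p_d,z_d):[0,\infty)\to K\times\R$, with $p_d=(x_d,y_d)$, such that for some $\kappa<1$
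\[
\|p_d(t)-p_d(t')\|\le\kappa|t-t'|\qquad\text{for all }t,t'.
\]
It is \emph{trackable} if in addition $\dot z_d=y_d$.
\end{defn}

A trackable reference is thus an admissible trajectory whose torques are at most $\kappa u_m$ in magnitude. The definition covers three types of command:
\begin{enumerate}
\item A \emph{fixed goal} $q_d\equiv(x_1,y_1,z_1)$, which is trackable only when $y_1=0$.
\item A \emph{steady turn} $q_d(t)=(x_1,y_1,z_1+y_1t)$, which is always trackable.
\item A time-varying speed and heading that satisfy the bounds above.
\end{enumerate}

An admissible trajectory \emph{captures} the reference at time $T$ if $q(T)=q_d(T)$. Given $q(0)=q_0\in K\times\R$, let $T^*$ be the infimum of all capture times, with $T^*=\infty$ if there are none. The competing trajectories may depend on the entire future of the reference. We seek a feedback $w(t,q)$ that achieves $T^*$.

A \emph{solution} of the closed loop is an admissible trajectory with $\dot p(t)=w(t,q(t))$ almost everywhere, that is, a Carath\'eodory solution. The heading is a real number except in Section~\ref{sec:plane}.

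\section{Torque Control within an Envelope}

\subsection{Rails}

Let $\pi_s(c)$ be the point of the interval $K_s$ nearest to $c\in\R$. The \emph{rail} of $p=(x,y)\in K$ is the curve $\rho_p(s)=(\pi_s(x),s)$, $s\in J$. Along it, the angular velocity changes while the forward speed stays as close to that of $p$ as the envelope permits. The distance from $p$ to the set of points of $K$ at level $s$ is
\[
\tau_p(s)=\|\rho_p(s)-p\|=|s-y|+\dist(x,K_s).
\]
For two points $p_i=(x_i,y_i)\in K$, $i=0,1$, and $h\in J$, put
\[
D=\|p_0-p_1\|,\qquad L(h)=\tau_{p_0}(h)+|\pi_h(x_0)-\pi_h(x_1)|+\tau_{p_1}(h).
\]

\begin{lem}\label{lem:rail}
Let $p,p_0,p_1\in K$.
\begin{enumerate}
\item[(a)] On each side of $y$, the function $s\mapsto\pi_s(x)$ is monotone, and $\tau_p(s)$ increases strictly with $|s-y|$. The arc of the rail from $p$ to $\rho_p(s)$ has length $\tau_p(s)$.
\item[(b)] The rails of $p$ and $\rho_p(s)$ agree at every level $s'$ such that $s$ lies between $y$ and $s'$.
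\item[(c)] $L(h)$ is the minimum of $\|p_0-p'\|+\|p'-p_1\|$ over the points $p'\in K$ at level $h$. It equals $D$ for $h$ between $y_0$ and $y_1$, and increases strictly as $h$ moves away from that interval.
\end{enumerate}
\end{lem}

\begin{proof}
For an interval $I=[c_1,c_2]$, the function
\[
d_I(s)=\dist(I,K_s)=\max\{0,\ c_1-r(s),\ l(s)-c_2\}
\]
is continuous and quasiconvex. It is therefore nondecreasing as $s$ moves away from any of its zeros.

(a) Take $I=\{x\}$. Then $|\pi_s(x)-x|$ is nondecreasing as $s$ moves away from $y$. By continuity, $\pi_s(x)-x$ cannot change sign on one side of $y$, so it is monotone there. A curve with monotone coordinates has length equal to the distance between its ends.

(b) There is nothing to prove if $\pi_s(x)=x$. If $\pi_s(x)=r(s)<x$, then (a) gives $\pi_{s'}(x)\le r(s)<x$. Hence $\pi_{s'}(x)=r(s')\le r(s)$, and this point is also $\pi_{s'}(r(s))$. The case $\pi_s(x)=l(s)>x$ is symmetric.

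(c) For $c\in K_h$ we have $|x_i-c|=\dist(x_i,K_h)+|\pi_h(x_i)-c|$, which gives the first claim. Now let $I$ have endpoints $x_0$ and $x_1$. Since $|x_0-c|+|c-x_1|=|x_0-x_1|+2\dist(c,I)$, the same minimum is
\[
L(h)=|h-y_0|+|h-y_1|+|x_0-x_1|+2d_I(h).
\]
The remaining claims follow because $d_I$ vanishes at $y_0$ and $y_1$.
\end{proof}

\subsection{Reachable headings}

For $h\in J$ and $T\ge L(h)$, let $\gamma_{h,T}$ be the following path from $p_0$ to $p_1$. It has duration $T$, and its speed is one except in the second phase.
\begin{enumerate}
\item Follow the rail of $p_0$ to level $h$.
\item Hold $p$ constant for time $T-L(h)$.
\item Move at level $h$ to $\rho_{p_1}(h)$.
\item Follow the rail of $p_1$ to $p_1$.
\end{enumerate}
This path is admissible. In the first phase it passes level $s$ at time $\tau_{p_0}(s)$, so integration by parts gives $\int(h-y)\,dt=\int_{y_0}^h\tau_{p_0}(s)\,ds$ over that phase, where the last integral is oriented. The fourth phase is treated in the same way with time reversed. The change of $z$ along $\gamma_{h,T}$ is therefore
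\begin{equation}\label{eq:Psi}
\Psi(h,T)=hT-\int_{y_0}^h\tau_{p_0}(s)\,ds-\int_{y_1}^h\tau_{p_1}(s)\,ds .
\end{equation}

No admissible trajectory joins $p_0$ to $p_1$ in time less than $D$. For $T\ge D$, Lemma~\ref{lem:rail}(c) and the bound $L(h)\ge|h-y_0|$ show that $\{h\in J:L(h)\le T\}$ is a compact interval $[h^-,h^+]$ containing $y_0$ and $y_1$. On this interval
\begin{equation}\label{eq:mono}
\partial_h\Psi=T-\tau_{p_0}(h)-\tau_{p_1}(h)\ge0 .
\end{equation}
Let $\Theta^\pm(T)=\Psi(h^\pm,T)$, and let $y^\pm(t)$ be the level of $\gamma_{h^\pm,T}$ at time $t$.

\begin{prop}\label{prop:reach}
Let $T\ge D$. Every admissible trajectory with $p(0)=p_0$ and $p(T)=p_1$ satisfies
\[
y^-(t)\le y(t)\le y^+(t),\qquad 0\le t\le T.
\]
The possible values of $z(T)-z(0)$ form the interval $[\Theta^-(T),\Theta^+(T)]$, and the value $\Theta^\pm(T)$ is attained only if $y\equiv y^\pm$.
\end{prop}

\begin{proof}
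We have $\|p(t)-p_0\|\le t$ and $\|p(t)-p_1\|\le T-t$. Since $p(t)\in K$, it follows that
\[
\tau_{p_0}(y(t))\le t,\qquad \tau_{p_1}(y(t))\le T-t,\qquad L(y(t))\le T .
\]
In the first phase of $\gamma_{h^+,T}$ we have $y^+(t)\ge y_0$ and $\tau_{p_0}(y^+(t))=t$. The first inequality and Lemma~\ref{lem:rail}(a) then give $y(t)\le y^+(t)$. The second inequality gives the same in the fourth phase. In the other phases $y^+(t)=h^+$, and the third inequality applies. The lower bound is symmetric.

Integration yields the bounds on $z(T)-z(0)$, and continuity of $y$ yields the equality case. Since $\Psi$ is continuous in $h$, the paths $\gamma_{h,T}$ attain all intermediate values.
\end{proof}

\section{Feedback Synthesis}

\subsection{The feedback law}

The \emph{approach path} from $p=(x,y)$ to $p_1$ is the path $\gamma_{y,D}$ with $p_0=p$. It moves at level $y$ to the rail of $p_1$, and then follows that rail. Its duration is $\|p-p_1\|$, and each of its tails is again an approach path. By \eqref{eq:Psi}, it changes $z$ by
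\begin{equation}\label{eq:S}
S(p,p_1)=y|x-x_1|+\tfrac12(y+y_1)|y-y_1|-\int_{y_1}^{y}\dist(x_1,K_s)\,ds .
\end{equation}

We aim this path at the earliest point of the reference whose speed and angular velocity can be matched.

\begin{lem}\label{lem:sigma}
For $t\ge0$ and $p\in K$, the equation $\sigma-t=\|p-p_d(\sigma)\|$ has a unique solution $\sigma=\sigma(t,p)\ge t$. The quantity $T-t-\|p-p_d(T)\|$ has the sign of $T-\sigma$. The function $\sigma$ is Lipschitz, is nondecreasing along admissible trajectories, and satisfies
\begin{equation}\label{eq:preview}
\sigma-t\le\min\Big\{\diam K,\ \frac{\|p-p_d(t)\|}{1-\kappa}\Big\}.
\end{equation}
\end{lem}

\begin{proof}
The continuous function $\phi(T)=T-t-\|p-p_d(T)\|$ increases at rate at least $1-\kappa$, and $\phi(t)=-\|p-p_d(t)\|$. This gives the unique zero, the sign, and the second bound in \eqref{eq:preview}. The first bound holds because $p$ and $p_d(\sigma)$ lie in $K$. Replacing $(t,p)$ by $(t',p')$ changes $\phi$ by at most $|t-t'|+\|p-p'\|$, so $\sigma$ is Lipschitz. Along an admissible trajectory, $\phi(T)$ is nonincreasing in $t$ for each $T$, so its zero is nondecreasing.
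\end{proof}

The \emph{switching function} is the continuous function
\begin{equation}\label{eq:H}
H(t,q)=z+S(p,p_d(\sigma))-z_d(\sigma),\qquad \sigma=\sigma(t,p).
\end{equation}
It is the error in $z$ that would remain if the robot took the approach path at once.

To describe motion along rails, we define for $c\in\R$ and $y\in J$
\[
m_\pm(c,y)=\lim_{\delta\downarrow0}\frac{\pi_{y\pm\delta}(c)-\pi_y(c)}{\delta},\qquad
R_\pm(c,y)=\frac{(m_\pm(c,y),\ \pm1)}{1+|m_\pm(c,y)|}.
\]
The limits exist because $\pi_s(c)=\max\{l(s),\min\{c,r(s)\}\}$. If $J$ has a largest point we set $R_+=0$ there, and if it has a smallest point we set $R_-=0$ there. With $(\xi,\eta)=p_d(\sigma(t,p))$, the feedback law is
\begin{equation}\label{eq:fb}
w(t,q)=\begin{cases}
R_+(x,y)&\text{if }H<0,\\
R_-(x,y)&\text{if }H>0,\\
(\sign(\pi_y(\xi)-x),\,0)&\text{if }H=0,\ x\ne\pi_y(\xi),\\
R_{\sign(\eta-y)}(\xi,y)&\text{if }H=0,\ x=\pi_y(\xi),\ y\ne\eta,\\
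\dot p_d(t)&\text{otherwise.}
\end{cases}
\end{equation}
The third and fourth lines give the initial velocity of the approach path to $(\xi,\eta)$. The last line applies exactly when $q=q_d(t)$. On the null set where $\dot p_d$ does not exist, we replace it by zero.

\subsection{Closed-loop solutions}

The \emph{ascent} from $q_0$ is the trajectory that follows the rail of $p_0$ upward at unit speed, and holds $p$ constant if it reaches level $\max J$. The \emph{descent} is defined likewise. The reflection $(y,z)\mapsto(-y,-z)$ maps envelopes to envelopes and references to references. It preserves trackability, exchanges ascents with descents, and changes the sign of $H$. It therefore suffices to study ascents.

The next proof uses the standard monotonicity argument for Moreau's sweeping process \cite{Moreau}.

\begin{lem}\label{lem:ascent}
The ascent is the only admissible trajectory from $q_0$ with $\dot p=R_+(x,y)$ almost everywhere.
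\end{lem}

\begin{proof}
The ascent satisfies the equation by Lemma~\ref{lem:rail}(a) and (b). Consider any admissible trajectory that satisfies it. Until $y$ reaches $\max J$, the derivative $\dot y$ is locally bounded below by a positive constant, because $m_+$ is locally bounded. Hence $x$ is a locally Lipschitz function of $y$, with $dx/dy=m_+(x,y)$ almost everywhere.

For $(x,y)\in K$, we can have $m_+>0$ only if $x=l(y)$, and $m_+<0$ only if $x=r(y)$. At almost every level where two such functions differ, the larger one thus has derivative at most zero and the smaller one has derivative at least zero. Their distance cannot increase, so the trajectory stays on the rail of $p_0$. Its speed is one below level $\max J$ and zero at that level, which determines it.
\end{proof}

The following lemma connects the switching function with the reachable set. We start at time zero, and other starting times follow by a shift.

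\begin{lem}\label{lem:key}
Let $\sigma(t)$ and $H(t)$ denote the values of $\sigma$ and $H$ along the ascent from $q_0$. For $T\ge\sigma(0)$, let $\Theta^+(T)$ be computed with the end points $p_0$ and $p_1=p_d(T)$.
\begin{enumerate}
\item[(a)] For every $T\ge\sigma(0)$ there is a time $t\ge0$ with
\begin{equation}\label{eq:key}
\sigma(t)=T,\qquad H(t)=z_0+\Theta^+(T)-z_d(T).
\end{equation}
\item[(b)] If the reference is trackable, then $H(t)\ge H(0)$ for all $t\ge0$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix $t$, and put $T=\sigma(t)$ and $p_1=p_d(T)$. The ascent on $[0,t]$, followed by the approach path to $p_1$, has duration $T$. It is the path $\gamma_{y(t),T}$, and its holding phase is empty unless $y(t)=\max J$. Thus
\begin{equation}\label{eq:HPsi}
H(t)=z_0+\Psi(y(t),T)-z_d(T).
\end{equation}

(a) Given $T\ge\sigma(0)$, Lemma~\ref{lem:sigma} gives $T\ge D$, so $\gamma_{h^+,T}$ is defined. We have $h^+\ge y_0$, and either $L(h^+)=T$ or $h^+=\max J$. The first two phases of this path therefore coincide with the ascent up to some time $t$. The last two form an approach path, so $T-t=\|p(t)-p_d(T)\|$. Hence $\sigma(t)=T$, and \eqref{eq:HPsi} gives \eqref{eq:key}.

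(b) Let $T_0=\sigma(0)$ and $T=\sigma(t)\ge T_0$. If $T=T_0$, then the levels $y_0\le y(t)$ both lie in $[h^-,h^+]$, and the claim follows from \eqref{eq:mono} and \eqref{eq:HPsi}.

If $T>T_0$, then $T>D$ by Lemma~\ref{lem:sigma}. Either $y(t)=\max J$, or $L(y(t))=T>D$ with $y(t)\ge y_0$. In both cases $y(t)=h^+$ by Lemma~\ref{lem:rail}(c), so \eqref{eq:key} holds. Now consider the trajectory that takes the approach path from $p_0$ to $p_d(T_0)$, and follows $p_d$ on $[T_0,T]$. It is admissible. Its error $z-z_d$ equals $H(0)$ at time $T_0$, and stays constant afterwards because $\dot z_d=y_d$. Proposition~\ref{prop:reach} gives
\[
H(0)\le z_0+\Theta^+(T)-z_d(T)=H(t).\qedhere
\]
\end{proof}

\begin{lem}\label{lem:surface}
Let $H(t_0,q_0)=0$ and $T=\sigma(t_0,p_0)$. The approach path to $p_d(T)$ is a solution of the closed loop on $[t_0,T]$, along which $H=0$, and it captures the reference at time $T$. Any solution from $(t_0,q_0)$ along which $H\equiv0$ coincides with this path up to time $T$ and with $q_d$ afterwards, for as long as it is defined.
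\end{lem}

\begin{proof}
Along the approach path $\|p(t)-p_d(T)\|=T-t$, so $\sigma\equiv T$. Its tails are approach paths, so $z+S(p,p_d(T))$ is constant and $H\equiv0$. Its right derivative is given by \eqref{eq:fb}. At time $T$ we have $p=p_d(T)$ and $S=0$, and hence $z=z_d(T)$.

Now take any solution with $H\equiv0$, and write $\sigma(t)=\sigma(t,p(t))$. At almost every $t$ with $\sigma(t)>t$, the derivative $\dot p(t)$ is the initial velocity of the approach path from $p(t)$ to $p_d(\sigma(t))$. After a further time $\delta$, the solution is within $o(\delta)$ of the corresponding point of that path. Since $\sigma$ is Lipschitz and is constant along that path, $\sigma(t+\delta)=\sigma(t)+o(\delta)$. The nonnegative Lipschitz function $\sigma(t)-t$ thus has derivative $-1$ almost everywhere on the set where it is positive, so
\[
\sigma(t)-t=\max\{T-t,0\}.
\]
For $t\ge T$ this says that $p=p_d(t)$, and then $H=0$ gives $z=z_d(t)$.

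For $t<T$, the point $(\xi,\eta)=p_d(T)$ in \eqref{eq:fb} is constant. Wherever $|x-\pi_y(\xi)|$ is positive, it decreases at unit rate with $y$ constant. The solution therefore reaches the rail of $p_d(T)$ together with the approach path, and cannot leave it. From then on it moves along that rail toward $p_d(T)$ at unit speed.
\end{proof}

We call a solution \emph{regular} if the switching mode $t\mapsto\sign H(t,q(t))\in\{-1,0,1\}$ is right-continuous. This notion is in the spirit of the stratified solutions of a regular synthesis \cite{MP}. It amounts to keeping the mode $H=0$ once that mode has been entered.

\begin{thm}\label{thm:main}
Let $K$ be an envelope, $q_d$ a reference and $q_0\in K\times\R$. Apply the feedback \eqref{eq:fb} to the system \eqref{eq:sys}.
\begin{enumerate}
\item[(i)] There is exactly one regular solution from $q_0$ on $[0,T^*]$, or on $[0,\infty)$ if $T^*=\infty$. If $T^*<\infty$, it captures the reference at time $T^*$.
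\item[(ii)] If the reference is trackable, there is exactly one Carath\'eodory solution from $q_0$ on $[0,\infty)$. It satisfies $q(t)=q_d(t)$ for all $t\ge T^*$.
\item[(iii)] Before capture, the control at time $t$ uses the reference only on the interval $[t,\sigma]$, whose length is bounded by \eqref{eq:preview} independently of the heading error.
\end{enumerate}
\end{thm}

\begin{proof}
(i) By reflection we may assume that $H(0,q_0)\le0$. Let $t^*\in[0,\infty]$ be the first zero of $H$ along the ascent from $q_0$. Put $\bar T=\sigma(t^*)$, with $\bar T=\infty$ if $t^*=\infty$.

By continuity of $H$ and Lemma~\ref{lem:ascent}, the ascent is a solution until time $t^*$, and every solution coincides with it until then. If $t^*<\infty$, Lemma~\ref{lem:surface} continues it to a regular solution that captures the reference at time $\bar T$. Along any regular solution, the zero set of $H$ is closed and contains a right neighbourhood of each of its points. So $H\equiv0$ after $t^*$, and Lemma~\ref{lem:surface} gives uniqueness.

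It remains to show that no admissible trajectory captures the reference at a time $T<\bar T$. If $T<\sigma(0)$, then $T<\|p_0-p_d(T)\|$ and capture is impossible. If $\sigma(0)\le T<\bar T$, take $t$ as in Lemma~\ref{lem:key}(a). Since $\sigma$ is nondecreasing, $t<t^*$. Hence
\[
z_0+\Theta^+(T)-z_d(T)=H(t)<0,
\]
and Proposition~\ref{prop:reach} excludes capture at time $T$. Thus $T^*=\bar T$.

(ii) If $T^*<\infty$, we continue the solution of (i) by $q_d$, which obeys the last line of \eqref{eq:fb}. This proves existence. For uniqueness, by Lemma~\ref{lem:surface} and the argument in (i), it suffices to show that no solution leaves the set $H=0$. Suppose that $H$ vanishes at some time and is negative at a later time $t_1$. Let $t_0$ be its last zero before $t_1$. By Lemma~\ref{lem:ascent}, the solution on $[t_0,t_1]$ is the ascent from $q(t_0)$. Lemma~\ref{lem:key}(b) then gives $H\ge0$ at time $t_1$, a contradiction. Positive values are excluded by reflection.

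(iii) The time $\sigma$ is the first zero of $T-t-\|p-p_d(T)\|$ on $[t,\infty)$. Before capture, the law \eqref{eq:fb} depends on the reference only through $q_d(\sigma)$.
\end{proof}

\begin{rem}
Suppose that $K$ is compact and that $z_d$ is continuously differentiable, with $\dot z_d$ in a compact subset of the interior of $J$. Then $T^*<\infty$ for every initial state. Indeed, the ascent reaches level $\max J$ in finite time, after which $z(t)-z_d(t)$ grows at least linearly. The difference between $H$ and $z(t)-z_d(t)$ is bounded, so $H$ becomes positive. The descent is symmetric.
\end{rem}

\subsection{Tracking a velocity in the plane}\label{sec:plane}

A planar velocity determines the heading only modulo $2\pi$, and it may also be matched by driving in reverse. Let $\mathbf v_d=v_d(\cos\theta_d,\sin\theta_d)$ with $v_d(t)>0$ for all $t$. For $n\in\mathbb Z$ put
\[
q_d^n=\big((-1)^nv_d/\beta,\ \dot\theta_d/\alpha,\ (\theta_d+n\pi)/\alpha\big).
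\]
Assume that $q_d^0$ is a trackable reference and that $K$ is symmetric under $x\mapsto-x$. Then every $q_d^n$ is a trackable reference. Denote its switching function by $H^n$ and its minimum capture time by $T_n^*$.

\begin{cor}\label{cor:plane}
Under these assumptions, for each parity choose the integer $n$ of that parity with $H^n(0,q_0)\ge0>H^{n+2}(0,q_0)$, and retain $n$ and $n+2$. The least time after which an admissible trajectory can satisfy $\mathbf v\equiv\mathbf v_d$ is the smallest of the four corresponding capture times. When finite, it is achieved by the feedback \eqref{eq:fb} for the minimizing reference.
\end{cor}

\begin{proof}
If $\mathbf v\equiv\mathbf v_d$ on $[T,\infty)$, then $\theta-\theta_d$ is continuous there with values in $\pi\mathbb Z$. It equals a constant $n\pi$, and so $q\equiv q_d^n$ on $[T,\infty)$. The converse is clear. By Theorem~\ref{thm:main}(ii), the required time is $\inf_nT_n^*$.

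References of equal parity have the same function $\sigma$, and $H^{n+2}=H^n-2\pi/\alpha$. Take $n$ as in the statement and $j>n+2$ of the same parity. The optimal solutions for $j$ and $n+2$ begin with the same ascent, along which $H^j<H^{n+2}$. So $H^{n+2}$ reaches zero no later than $H^j$ does. Since $\sigma$ is nondecreasing, $T^*_{n+2}\le T^*_j$. The descent gives $T^*_n\le T^*_j$ for $j<n$ of that parity in the same way.
\end{proof}

The comparison is made once, at the initial time. It may require a longer preview than the feedback does.

\subsection{Limits on the notion of solution}

It is well known that a discontinuous optimal feedback can have nonoptimal generalized solutions \cite{Brunovsky,MP}. In the present problem this cannot be cured by choosing another feedback, even when there are no speed limits.

\begin{prop}\label{prop:sharp}
Let $K=\R^2$ and fix a goal $q_1=(x_1,y_1,z_1)$. Let $g(q)$ be a state feedback that has a time-optimal Carath\'eodory solution from every initial state.
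\begin{enumerate}
\item[(a)] If $y_1\ne0$, then $g$ also has a Carath\'eodory solution that is not time-optimal.
\item[(b)] If $y_1=0$ and $g$ is Borel measurable, then every state $(x,0,z_1)$ is a stationary solution in the sense of Filippov \cite{Filippov}.
\end{enumerate}
\end{prop}

\begin{proof}
(a) By reflection let $y_1>0$, and choose $0<c<y_1$. From $q_0=(x_1,\,c,\,z_1-\tfrac12(y_1^2-c^2))$, the control $(0,1)$ reaches $q_1$ in time $y_1-c$. Let $\tilde q$ be the trajectory from $q_0$ that uses $(0,-1)$ for time $2c$ and then $(0,1)$ for time $y_1+c$. By \eqref{eq:S},
\[
H(t,\tilde q(t))=t(2c-t),\qquad 0\le t\le2c .
\]
For $0<t<2c$, the tail of $\tilde q$ from time $t$ is therefore the optimal solution of Theorem~\ref{thm:main}. It is a path $\gamma_{h,T}$ with no holding phase, and $h=-c$ lies below both end levels, so $h=h^-$. By the equality case of Proposition~\ref{prop:reach}, every optimal trajectory from $\tilde q(t)$ has the same function $y$. Since $|\dot y|=1$ forces $\dot x=0$, this tail is the only optimal trajectory, and so it is a solution for $g$. Letting $t\downarrow0$ shows that $\tilde q$ is a solution for $g$. It first reaches $q_1$ at time $y_1+3c>y_1-c$.

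(b) We may take $q_1=0$. Then $\Theta^+(D)=\tfrac12y|y|+|x|\max\{y,0\}$. Consider the open set
\[
\Omega=\{q: z+\tfrac12y|y|+|x|\max\{y,0\}<0\}.
\]
For $q\in\Omega$ we have $H<0$, and $T^*>D$ by Proposition~\ref{prop:reach}. The optimal solution of Theorem~\ref{thm:main} is $\gamma_{h,T^*}$ with $h\ge y$ and $L(h)=T^*>D$, so $h=h^+>y$. By the equality case, every optimal trajectory from $q$ begins with an arc on which $w=(0,1)$.

On each integral curve of the field $(0,1,y)$, every point in $\Omega$ thus has a right neighbourhood on which $g=(0,1)$ almost everywhere. By the Lebesgue density theorem, $g=(0,1)$ almost everywhere on the part of the curve in $\Omega$. Fubini's theorem in the coordinates $(x,y,z-y^2/2)$ gives $g=(0,1)$ almost everywhere in $\Omega$. Likewise $g=(0,-1)$ almost everywhere in the reflection of $\Omega$. The state $(x,0,0)$ lies in the closure of both open sets. Its Filippov set contains $(0,1,0)$ and $(0,-1,0)$, and by convexity it contains zero.
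\end{proof}

\begin{rem}
The uniqueness claims in \cite[Section 5]{PS17} are formulated for Filippov solutions. By (b), they fail in that form at states where only the forward speed is wrong. This does not affect the optimal trajectories found there, and Theorem~\ref{thm:main}(ii) supplies a uniqueness statement for Carath\'eodory solutions.
\end{rem}

\section{Constant Commands and Wheel Speed Limits}

If $p_d\equiv p_1$, then $\sigma=t+\|p-p_1\|$, and the feedback requires no equation to be solved. Write $C(y)=\int_{y_1}^y\dist(x_1,K_s)\,ds$. For a fixed goal and for a steady turn respectively, \eqref{eq:H} becomes
\begin{align}
H&=z-z_1+y|x-x_1|+\tfrac12(y+y_1)|y-y_1|-C(y),\label{eq:Hfixed}\\
H&=z-z_d(t)+(y-y_1)|x-x_1|+\tfrac12(y-y_1)|y-y_1|-C(y).
\end{align}

For $K=\R^2$ we have $C=0$, and \eqref{eq:fb} with \eqref{eq:Hfixed} is the state feedback sought in \cite[Appendix A]{PS17}. If also $q_1=0$, then $\alpha H=\theta+\omega|v|/\beta+\omega|\omega|/(2\alpha)$ is the function $H_2$ of \cite{PS17}, and \eqref{eq:fb} reduces to the second feedback law there. (We read that law in accordance with Table 2 of \cite{PS17}. Its displayed entries for $\Omega_1$ and $\Omega_2$ are interchanged.)

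Now consider the wheel speed limit $|v|+b|\omega|\le v_{\max}$. Put $k=b\alpha/\beta$ and $Y=v_{\max}/(b\alpha)$, and write $a_+=\max\{a,0\}$. Then
\[
K=\{|x|\le k(Y-|y|)\},\qquad C(y)=\frac{\sign y}{2k}\big(|x_1|-k(Y-|y|)\big)_+^2 .
\]
Each half of a rail has at most two straight pieces, and the levels $\pm Y$ each contain a single point of $K$. For every reference, the optimal solution therefore has at most five phases of constant torque before capture. While $p$ moves along an edge of $K$, one torque has magnitude $u_m$ and the other has magnitude $u_m|1-k|/(1+k)$, so the control is not bang-bang. By \eqref{eq:preview}, a preview of $2Y\max\{1,k\}$ is always enough for the feedback.

As an example, suppose that the robot drives straight, and must turn through the angle $\alpha e>0$ and resume its initial speed. Write $x_0=x_1=k(Y-\lambda)$ with $0\le\lambda\le Y$, and $y_0=y_1=0$. For $0\le h\le Y$,
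\[
L(h)=2h+2k(h-\lambda)_+,\qquad \Psi(h,L(h))=h^2+k(h^2-\lambda^2)_+ .
\]
Solving $\Psi=e$, with a holding phase at $h=Y$ when needed, gives
\[
T^*=\begin{cases}
2\sqrt e&\text{if }e\le\lambda^2,\\[2pt]
2\sqrt{(1+k)(e+k\lambda^2)}-2k\lambda&\text{if }\lambda^2\le e\le(1+k)Y^2-k\lambda^2,\\[2pt]
(1+k)Y-2k\lambda+(e+k\lambda^2)/Y&\text{otherwise.}
\end{cases}
\]
The first case is the manoeuvre of \cite{PS17}. In the other two, that manoeuvre would exceed the speed limit. The optimal trajectory then brakes in order to turn faster, and in the last case it stops and spins in place before accelerating again.

\section{Conclusion}

We have obtained an explicit minimum-time feedback for the speed, heading and angular velocity of a differential drive robot whose torques are bounded and whose velocities lie in an envelope. It applies to fixed goals, steady turns, and previewed references that leave some torque in reserve. Closed-loop solutions are unique for trackable references, and unique among regular solutions otherwise. For references that use the full torque, Proposition~\ref{prop:reach} still decides whether capture is possible at any given time, but we have not derived a feedback. References that cannot be previewed, and robustness to measurement errors, are also not covered.

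\end{document}
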